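\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\NEP}{\mathrm{(NEP)}}
\newcommand{\Opt}{\mathrm{(Opt)}}

\begin{document}

\title{Price of Anarchy in Networked Computing Facilities:
Counterexamples to Piece-wise Convexity\\
and a Short Proof for Ordered Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A provider that lets users choose among edge and cloud servers needs to
know at which load selfish choices cost the most. The main theorem of
Mancuso et al.\ (arXiv:2404.05543) asserts that, for all increasing
convex latencies, the price of anarchy is piece-wise convex in the load,
so that it peaks at a server activation point or at saturation. We show
that the theorem cannot be proved at full strength, because it is false.
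With two M/G/1 servers, the true peak can exceed the values at those
points by an arbitrarily large factor. The peak rule also fails for some
large systems of M/M/1 servers with path delays. We then give a short
proof of a corrected theorem for M/G/1 servers that satisfy an ordering
condition, which holds for identical servers at arbitrary distances and
for M/M/1 servers when faster ones are never farther. Under this
condition the price of anarchy is quasi-convex between activation
points, and the peak rule is valid. For M/M/1 servers without delays it
is piece-wise convex, as originally claimed. For general increasing
convex latencies that diverge at capacity, we reprove the exact
allocation algorithms and approximate the peak within a factor
$1+\varepsilon$ on any load range bounded away from saturation.
\end{abstract}

\section{Introduction}

The latency of a task in the edge-cloud continuum is the sum of a fixed
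path delay and a sojourn time that grows with congestion. Users who each
minimize their own latency reach a Nash equilibrium point (NEP), whose
average latency exceeds the optimum by a factor called the price of
anarchy (PoA). Since the offered traffic changes over time, one wants
the largest PoA over all loads.

Mancuso, Castagno, Badia, Sereno and Ajmone Marsan~\cite{MCBSA} study
this question for parallel servers with arbitrary increasing convex
latencies. After deriving algorithms for the optimum and the NEP, they
state their main structural result, Theorem~5 and Corollary~2
of~\cite{MCBSA}:
\begin{itemize}
\item[(a)] the PoA is a convex function of the load between consecutive
points at which the NEP activates a server;
\item[(b)] its supremum is therefore found at one of these activation
points or in the limit of saturation.
\end{itemize}
\emph{Both statements are false in that generality.} No proof at full
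strength exists, and what we offer in its place is a refutation and a
short proof of a restricted version.

Our contributions are the following. First, we disprove (a) and (b)
within the queueing models of~\cite{MCBSA}. For two M/G/1 servers, (b)
is wrong by an unbounded factor (Theorem~\ref{th:mg1}), and it also
fails for M/M/1 servers with path delays (Theorem~\ref{th:mm1}).

Second, we prove (b) for M/G/1 servers under the ordering
condition~\eqref{eq:ordered}, and (a) for M/M/1 servers without delays
(Theorem~\ref{th:main} and Corollary~\ref{cor:peak}). The idea is to
multiply both terms of the PoA by the spare capacity of the servers used
at the NEP. The numerator becomes convex and the denominator concave, so
the ratio is quasi-convex. Under the ordering condition alone, this
conclusion cannot be improved to convexity.

Third, for general increasing convex latencies that diverge at capacity,
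one classical argument gives the algorithmic and comparison results
of~\cite{MCBSA}, namely its Theorems~1--4 (Theorem~\ref{th:alg}). An
approximate search below saturation then replaces (b)
(Theorem~\ref{th:grid}). No result of~\cite{MCBSA} is used in the
proofs.

Section~\ref{RELATED} reviews earlier work. Section~\ref{GENERAL} treats
general latencies and Section~\ref{SPECIAL} treats queues.
Section~\ref{RESULTS} presents the counterexamples, and
Section~\ref{CONCS} concludes.

\section{Related Work}\label{RELATED}

The description of equilibria by equal latencies, and of optima by equal
marginal latencies, goes back to Beckmann, McGuire and
Winsten~\cite{BMW}. Bell and Stidham~\cite{BS} developed it for parallel
queues. Theorem~\ref{th:alg} is this classical argument, and we claim no
novelty for it. Haviv and Roughgarden~\cite{HR} analyzed the PoA of
M/M/1 servers without delays, and Wu and Starobinski~\cite{WS} also
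computed its heavy-load value for M/G/1 servers. Doncel et
al.~\cite{DABP} characterized the worst traffic conditions for two
classes of servers and found that they are in general not those of heavy
traffic.

The closest work is by Cominetti, Dose and Scarsini~\cite{CDS}. For
\emph{affine} costs in single-commodity networks, they prove that
between break points the PoA is monotone, or decreases and then
increases, so that it peaks at a break point. Theorem~\ref{th:main} is a
queueing counterpart of their result. Wang, Shao and Wu~\cite{WSW}
extend the affine peak rule to several commodities.

That this shape can fail for nonlinear costs is already shown
in~\cite{CDS}, with the costs $x$ and $1+x^2$. D'Ambrosio~\cite{DA}
gives a computer-assisted example with quartic costs on a network of six
edges. Those examples have polynomial costs and no capacities. Ours
consist of parallel queues, and the peak in them also exceeds the limit
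at saturation.

Our tools are standard. A convex function divided by a positive concave
one is quasi-convex~\cite{BV}. Formula~\eqref{eq:rayleigh} is the
Rayleigh quotient of a diagonal matrix plus a rank-one
matrix~\cite{Golub}, and the sign argument for $Q(0)$ below is that of
Chebyshev's sum inequality.

\section{General analysis}\label{GENERAL}

There are $n$ servers. Server $i$ has capacity $\mu_i$ and latency
$\ell_i(x)>0$, path delay included, when it receives traffic
$x\in[0,\mu_i)$. Each $\ell_i$ is twice continuously differentiable and
convex, has $\ell_i'>0$, and tends to infinity at $\mu_i$. We number the
servers so that $\ell_1(0)\le\dots\le\ell_n(0)$, and put
$M_k=\mu_1+\dots+\mu_k$ and $M=M_n$. An \emph{allocation} of the offered
traffic $\Lambda\in(0,M)$ is a vector with $0\le x_i<\mu_i$ and
$\sum_i x_i=\Lambda$. The routing probabilities are $x_i/\Lambda$.

\subsection{Optimal load allocation problem}

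Let $T(\Lambda)$ be the least total latency $\sum_i x_i\ell_i(x_i)$ of
an allocation, and let $U^\star=T/\Lambda$ be the optimal average
latency. The marginal latency $h_i(x)=\ell_i(x)+x\ell_i'(x)$ increases
from $\ell_i(0)$ to infinity. Set $h_i^{-1}(t)=\ell_i^{-1}(t)=0$ for
$t\le\ell_i(0)$, and define
\[
G(t)=\sum_i h_i^{-1}(t),\qquad F(t)=\sum_i \ell_i^{-1}(t).
\]
Both functions are continuous, vanish up to $\ell_1(0)$, and then
increase strictly towards $M$. Hence there are unique numbers
$\gamma,\alpha>\ell_1(0)$ with
\[
G(\gamma)=F(\alpha)=\Lambda .
\]

The function $x\ell_i(x)-\gamma x$ has derivative $h_i(x)-\gamma$, so
its only minimizer is $y_i=h_i^{-1}(\gamma)$. Summing over $i$ shows
that $y$ is the unique optimal allocation. (This part does not need
$\ell_i$ to diverge. If $\ell_i$ is bounded, allow $x_i=\mu_i$, cap
$h_i^{-1}$ at $\mu_i$, and take any root $\gamma$.)

\subsection{The Nash equilibrium point}

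An allocation is a NEP if all used servers have a common latency $t$ and
all unused ones have $\ell_i(0)\ge t$. This says exactly that
$x_i=\ell_i^{-1}(t)$ for every $i$. Summing gives $t=\alpha$, so the NEP
exists, is unique, and has average latency $\alpha$.

\subsection{Properties}

Define the activation thresholds
\[
\Lambda_j^{\Opt}=G(\ell_j(0)),\qquad \Lambda_j^{\NEP}=F(\ell_j(0)).
\]

\begin{theorem}\label{th:alg}
The optimum is $(h_i^{-1}(\gamma))_i$ and the NEP is
$(\ell_i^{-1}(\alpha))_i$. Each uses server $j$ exactly when $\Lambda$
exceeds the corresponding threshold. Moreover
$\gamma>\alpha\ge U^\star$, and $\Lambda_j^{\NEP}>\Lambda_j^{\Opt}$
unless both vanish. The thresholds and both allocations can be computed
to resolution $r$ with $\mathcal O(n^2+n\log r)$ evaluations of the
inverse functions.
\end{theorem}

\begin{proof}
The formulas were derived above. Server $j$ is used exactly when
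$\gamma$, respectively $\alpha$, exceeds $\ell_j(0)$, which gives the
thresholds. Since $h_i(x)>\ell_i(x)$ for $x>0$, we have $G(t)<F(t)$ for
$t>\ell_1(0)$. This gives the two strict inequalities, and
$\alpha\ge U^\star$ holds by optimality.

Each threshold takes $n$ evaluations. Both $\alpha$ and $\gamma$ lie
between $\ell_1(0)$ and $\max_i h_i(\mu_i\Lambda/M)$, where
$G\ge\Lambda$. Bisection shrinks this bracket by a factor $r$ in
$\lceil\log_2 r\rceil$ steps of $n$ evaluations each. The inverses are
Lipschitz with constant $1/\ell_i'(0)$, so the accuracy carries over to
the allocations.
\end{proof}

An inverse with no closed form can itself be found by bisection, at the
cost of a logarithmic factor. If a comparison of $G(t)$ with $\Lambda$
is then too close to decide, the search may stop, because
$\sum_i|h_i^{-1}(t)-y_i|=|G(t)-\Lambda|$. The same applies to $F$.

\subsection{Price of anarchy}

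The PoA is $\eta(\Lambda)=\alpha/U^\star$. It is continuous, and
$\ell_1(0)\le U^\star\le\alpha$ shows that it extends continuously to
$\eta(0)=1$, with $U^\star(0)=\alpha(0)=\ell_1(0)$. A \emph{segment} is
a nonempty interval $(\Lambda_k^{\NEP},\Lambda_{k+1}^{\NEP})$, where
$\Lambda_{n+1}^{\NEP}=M$. On it the NEP uses exactly servers
$1,\dots,k$.

The argument in~\cite{MCBSA} infers that $\eta$ is convex on a segment
because its numerator grows faster than its denominator. Such a
comparison does not control the second derivative of a ratio. What does
hold in general is that both terms are monotone, and this suffices to
approximate the peak.

\begin{theorem}\label{th:grid}
Fix $\bar\Lambda\in(0,M)$ and $\varepsilon>0$. Let
$t_j=(1+\varepsilon)^j\ell_1(0)$, and let $J$ be the largest integer
with $t_J\le\alpha(\bar\Lambda)$. Then the loads $F(t_0),\dots,F(t_J)$
lie in $[0,\bar\Lambda]$, and
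\[
\max_{0\le\Lambda\le\bar\Lambda}\eta(\Lambda)\le
(1+\varepsilon)\max_{0\le j\le J}\eta(F(t_j)).
\]
\end{theorem}

\begin{proof}
Scaling an allocation down keeps its proportions and raises no latency,
so $U^\star$ is nondecreasing. Given $\Lambda\le\bar\Lambda$, choose
$j\le J$ with $t_j\le\alpha(\Lambda)<t_{j+1}$. Then
$F(t_j)\le\Lambda$, so
$\eta(\Lambda)\le t_{j+1}/U^\star(F(t_j))=(1+\varepsilon)\eta(F(t_j))$.
\end{proof}

\section{Special cases}\label{SPECIAL}

Consider \textbf{M/G/1 queues} with path delays $d_i\ge0$ and
coefficients of variation $C_i$. Put
\[
c_i=\frac{1+C_i^2}{2},\qquad \delta_i=d_i+\frac{1-c_i}{\mu_i}.
\]
The Pollaczek--Khinchine formula then reads
\begin{equation}\label{eq:queue}
\ell_i(x)=\delta_i+\frac{c_i}{\mu_i-x},\quad
h_i(x)=\delta_i+\frac{c_i\mu_i}{(\mu_i-x)^2}.
\end{equation}
For \textbf{M/M/1 queues}, $c_i=1$ and $\delta_i=d_i$. This section uses
only the form~\eqref{eq:queue}, with $c_i>0$ and $\ell_i(0)>0$. In terms
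of the spare capacity $s=\mu_i-x$,
\begin{equation}\label{eq:cost}
x\ell_i(x)=\delta_i\mu_i-c_i-\delta_i s+\frac{c_i\mu_i}{s}.
\end{equation}

\subsection{Ordered queues}

We call the servers \emph{ordered} if they can be numbered so that
\begin{equation}\label{eq:ordered}
\delta_1\le\dots\le\delta_n
\quad\text{and}\quad
\frac{c_1}{\mu_1}\le\dots\le\frac{c_n}{\mu_n}.
\end{equation}
This numbering also sorts $\ell_i(0)=\delta_i+c_i/\mu_i$. The condition
holds for identical M/G/1 servers at arbitrary distances. It also holds
when the servers share a coefficient of variation at most $1$ and a
faster server is never farther away. In particular, it holds for M/M/1
or M/D/1 servers of arbitrary rates with a common delay.

\begin{theorem}\label{th:main}
For ordered servers, $\eta$ is quasi-convex on each segment, i.e., its
sublevel sets there are intervals. If all $\delta_i=0$, as for M/M/1
servers without delays, then $\eta$ is convex on each segment.
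\end{theorem}

\begin{proof}
On the segment where the NEP uses servers $1,\dots,k$, write $\eta=A/V$,
with
\[
A=R_k\,\alpha,\qquad V=R_k\,U^\star,\qquad R_k=M_k-\Lambda>0 .
\]
We show that $A$ is convex and $V$ is concave. Then
$\{\eta\le\tau\}=\{A-\tau V\le0\}$ is an interval for every $\tau>0$.

\emph{$A$ is convex.} Here sums run over $i\le k$. At the NEP,
$R_k=\sum c_i/(\alpha-\delta_i)$. If $\sum c_iw_i^2=1$, the
Cauchy--Schwarz inequality gives
\[
\Big(\sum c_iw_i\Big)^2\le R_k\Big(\alpha-\sum c_iw_i^2\delta_i\Big),
\]
with equality for $w_i$ proportional to $1/(\alpha-\delta_i)$. Thus
\begin{equation}\label{eq:rayleigh}
A=\max_{\sum c_iw_i^2=1}
\Big[\Big(\sum c_iw_i\Big)^2+R_k\sum c_iw_i^2\delta_i\Big]
\end{equation}
is a maximum of affine functions of $\Lambda$.

\emph{$V$ is concave.} Fix $\Lambda_0$ in the segment. Since
$\gamma>\alpha$, the optimum at $\Lambda_0$ uses servers $1,\dots,m$ for
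some $m\ge k$. Let $s_1,\dots,s_m$ be their spare capacities, and
rescale these in proportion as the load varies:
\[
z_i(\Lambda)=\mu_i-s_i\,\frac{M_m-\Lambda}{M_m-\Lambda_0},
\qquad i\le m .
\]
The $z_i$ sum to $\Lambda$. They form an allocation near $\Lambda_0$,
and the optimal one at $\Lambda_0$. For $\Lambda<M_m$ put
$Q(\Lambda)=\sum_{i\le m}z_i\ell_i(z_i)$, using~\eqref{eq:queue} also
for negative arguments. By~\eqref{eq:cost}, $Q$ is an affine function
plus a positive multiple of $1/(M_m-\Lambda)$, so
\[
\frac{Q(\Lambda)}{\Lambda}=\frac{Q(0)}{\Lambda}+a+\frac{b}{M_m-\Lambda}
\]
for constants $a$ and $b>0$. Multiply by $M_k-\Lambda$. Near
$\Lambda_0$, with equality at $\Lambda_0$, we obtain
\begin{equation}\label{eq:touch}
V(\Lambda)\le\frac{M_k\,Q(0)}{\Lambda}
-\frac{b\,(M_m-M_k)}{M_m-\Lambda}+\text{affine}.
\end{equation}
The right side is concave if $Q(0)\le0$.

To check this sign, put $\kappa=M_m/(M_m-\Lambda_0)>1$ and
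$u_i=\mu_i/s_i>1$. Optimality at $\Lambda_0$ means
$\gamma-\delta_i=(c_i/\mu_i)u_i^2$. By~\eqref{eq:ordered}, both
$\gamma-\delta_i>0$ and $u_i$ are nonincreasing in $i$. Now
\begin{align*}
z_i(0)&=s_i(u_i-\kappa),\\
\ell_i(z_i(0))&=\gamma-(\gamma-\delta_i)\Big(1-\frac1{\kappa u_i}\Big).
\end{align*}
So the $z_i(0)$ sum to zero, with the positive ones first, while the
$\ell_i(z_i(0))$ are nondecreasing. Taking $\theta$ to be the value of
the latter where the sign changes, we get
\[
Q(0)=\sum_{i\le m}z_i(0)\big(\ell_i(z_i(0))-\theta\big)\le0
\]
term by term.

Thus the continuous function $V$ is locally touched from above by a
concave function at every point, and this makes it concave. Indeed,
suppose that $V$ minus one of its chords had a negative minimum. At the
leftmost minimizer, the touching function minus the chord would have a
local minimum. Being concave, it would be locally constant, which gives
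minimizers further left.

Finally, if all $\delta_i=0$, then $A=\sum_{i\le k}c_i$ is constant, and
the reciprocal of the positive concave function $V$ is convex.
\end{proof}

\subsection{Behavior near saturation}

The next lemma does not assume~\eqref{eq:ordered}. Put $R=M-\Lambda$ and
\begin{gather*}
N=\sum_i c_i,\quad S=\sum_i\sqrt{c_i\mu_i},\quad
K=\sum_i\delta_i\mu_i-N,\\
\bar\delta=\frac1N\sum_i c_i\delta_i,\qquad
\sigma^2=\frac1N\sum_i c_i(\delta_i-\bar\delta)^2,\\
\tilde\delta=\frac1S\sum_i\sqrt{c_i\mu_i}\,\delta_i,\qquad
\eta_\infty=\frac{MN}{S^2},\\
B_0=M\bar\delta-N-\eta_\infty K,\quad
B_1=\frac{M\sigma^2}{N}-\bar\delta+\eta_\infty\tilde\delta .
\end{gather*}

\begin{lemma}\label{lem:sat}
As $\alpha\to\infty$ with $\alpha\ge\ell_n(0)$, we have $R\to0$ and
\begin{align*}
T&=S^2/R+K+\mathcal O(R),\\
(\eta-\eta_\infty)\,T&=B_0+B_1R+\mathcal O(R^2).
\end{align*}
In particular $\eta\to\eta_\infty$ at saturation. The estimates are
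uniform over systems in which $n$, $M$, $N$, $1/S$ and all $|\delta_i|$
are bounded.
\end{lemma}

\begin{proof}
Since $S^2\le MN$, such bounds also keep $N$ away from zero. With
$v=\alpha-\bar\delta$,
\[
R=\sum_i\frac{c_i}{\alpha-\delta_i}
=\frac Nv+\frac{N\sigma^2}{v^3}+\mathcal O(v^{-4}).
\]
Hence $\alpha=N/R+\bar\delta+\sigma^2R/N+\mathcal O(R^2)$, and
$\eta T=(M-R)\alpha$ equals
\[
\frac{MN}{R}+M\bar\delta-N
+\Big(\frac{M\sigma^2}{N}-\bar\delta\Big)R+\mathcal O(R^2).
\]
As $\gamma>\alpha$, the optimum uses every server, with spare capacities
$s_i=\sqrt{c_i\mu_i/(\gamma-\delta_i)}$ that sum to $R$. Therefore
$1/\gamma=\mathcal O(R^2)$ and $s_i=(R/S)\sqrt{c_i\mu_i}\,(1+\theta_i)$,
where $\theta_i=\mathcal O(R^2)$ and
$\sum_i\sqrt{c_i\mu_i}\,\theta_i=0$. Substituting in~\eqref{eq:cost}
gives
\[
T=S^2/R+K-\tilde\delta R+\mathcal O(R^3).
\]
Subtract $\eta_\infty T$ from $\eta T$ to finish.
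\end{proof}

The value $\eta_\infty$ agrees with the limit stated in~\cite{MCBSA}. A
quasi-convex function on an interval is bounded by the larger of its
limits at the two ends, so Theorem~\ref{th:main} gives statement (b) for
ordered servers.

\begin{corollary}\label{cor:peak}
For ordered servers,
\[
\sup_{0\le\Lambda<M}\eta(\Lambda)=
\max\big\{\eta(\Lambda_1^{\NEP}),\dots,\eta(\Lambda_n^{\NEP}),
\eta_\infty\big\}.
\]
\end{corollary}

\section{Performance evaluation: counterexamples}\label{RESULTS}

All latencies in the following scenarios have positive first and second
derivatives, as~\cite{MCBSA} requires.

\textbf{Scenario 1---Two M/G/1 servers.}
Take two servers of rate $1$ without delays, so that
$\ell_i(x)=1+c_ix/(1-x)$. Both thresholds are $0$ and the only segment
is $(0,2)$. Statements (a) and (b) would thus each give
$\eta\le\eta_\infty$, where
\[
\eta_\infty=\frac{2(c_1+c_2)}{(\sqrt{c_1}+\sqrt{c_2})^2}<2 .
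\]

\begin{theorem}\label{th:mg1}
In this system, let $c_1=1$ and $c_2=q^3$ with $q\ge4$. Then
$\eta(1+1/q)>q/9$. For $q\ge18$ both (a) and (b) fail, and the factor by
which (b) fails is unbounded in $q$.
\end{theorem}

\begin{proof}
Let $\Lambda=1+1/q$. The first server carries less than $1$, so at the
NEP the second carries more than $1/q$, and $\alpha>q^2$. The allocation
$(1-1/q,\,2/q)$ has total latency
\[
q-1+\frac2q+\frac{4q}{1-2/q}<9q .
\]
Hence $\eta=\Lambda\alpha/T>q/9$.
\end{proof}

No other finite partition of the load range rescues (a). Here $\eta$ is
smooth on $(0,2)$, because $F$ and $G$ are smooth with positive
derivatives on $(1,\infty)$. If it were convex on each of finitely many
pieces, it would be convex on the whole interval.

The failure already occurs for $C_1=0$ and $C_2=10$, two values used in
the evaluation of~\cite{MCBSA}. There
$\eta_\infty=204/(1+\sqrt{101})^2<1.69$. At $\Lambda=3/2$ the second
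server carries more than $1/2$ at the NEP, so $\alpha>51.5$. The
allocation $(0.95,0.55)$ has total latency below $45$, so
$\eta(3/2)>1.71$.

\textbf{Scenario 2---M/M/1 servers at different distances.}
The peak rule can fail even when all service times are exponential.

\begin{theorem}\label{th:mm1}
There is a finite system of M/M/1 servers with nonnegative path delays
in which $\sup\eta$ exceeds $\eta_\infty$ and every
$\eta(\Lambda_j^{\NEP})$.
\end{theorem}

\begin{proof}
Let $q$ be a large integer and $\varepsilon=1/q$. Take $q^2$ servers of
rate $1$ at delay $0$, one server of rate $q^2$ at a delay $D$ to be
chosen, and $q^2$ servers of rate $q^{-2}$ at delay $1$. By
Theorem~\ref{th:alg}, identical servers receive equal traffic at the NEP
and at the optimum. Measuring traffic in units of $q^2$, we may
therefore merge each group into one server of the form~\eqref{eq:queue}.
The three triples $(c_i,\mu_i,\delta_i)$ are
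\[
(1,1,0),\qquad(\varepsilon^2,1,D),\qquad(1,\varepsilon^2,1).
\]
Here $M=N=2+\varepsilon^2$, $S=1+2\varepsilon$ and $K=D-2$. Thus
$\eta_\infty\to4$ as $\varepsilon\to0$, and
\[
B_0=\varepsilon^2(D-1)-1+\eta_\infty(2-D)
\]
is strictly decreasing in $D$. First choose $D$ so that $B_0=0$. As
$\varepsilon\to0$ we get $D\to7/4$, $\bar\delta\to1/2$,
$\sigma^2\to1/4$ and $\tilde\delta\to0$, so $B_1\to-1/4$.

For small $\varepsilon$, we have $\eta<\eta_\infty$ at all three
activation points. At the first, $\eta=1$. At the second,
$\eta\le\alpha/\ell_1(0)=D+\varepsilon^2<2$. At the third,
$\alpha=1+\varepsilon^{-2}\to\infty$, and the uniform estimate of
Lemma~\ref{lem:sat} gives $(\eta-\eta_\infty)T=(-\frac14+o(1))R<0$.

Fix such an $\varepsilon$ and decrease $D$ slightly. The three strict
inequalities persist by continuity, and $\eta_\infty$ does not change.
But now $B_0>0$, so by Lemma~\ref{lem:sat} we have $\eta>\eta_\infty$ at
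all loads close enough to saturation.
\end{proof}

\textbf{Scenario 3---Ordered servers without convexity.}
Take one M/M/1 server of rate $1$ at delay $15$, and four of rate
$\varepsilon<1$ at delay $115$. These servers are ordered. For fixed
$\varepsilon$, Lemma~\ref{lem:sat} gives
\[
\eta=\eta_\infty+\frac{B_0}{S^2}R+\frac{B_1S^2-B_0K}{S^4}R^2
+\mathcal O(R^3).
\]
We have $N=5$, $\bar\delta=95$ and $\sigma^2=1600$. As
$\varepsilon\to0$, also $M,S\to1$, $\eta_\infty\to5$, $K\to10$ and
$\tilde\delta\to15$. Hence $B_0\to40$, $B_1\to300$ and
$B_1S^2-B_0K\to-100$. For small $\varepsilon$, the PoA therefore falls
below its tangent at saturation, and it is not convex on the last
segment. So the first assertion of Theorem~\ref{th:main} cannot be
strengthened to convexity.

\section{Conclusions}\label{CONCS}

Convexity of the latencies makes the optimum and the NEP easy to
compute, but it does not determine the shape of the PoA. Piece-wise
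convexity and the peak rule of~\cite{MCBSA} both fail in general. For
ordered queues the PoA is a convex function divided by a concave one on
each segment, which restores the peak rule. For M/M/1 servers without
delays, the same proof gives piece-wise convexity.

The ordering condition is sufficient, and we do not claim that it is
necessary. It excludes M/M/1 systems in which a faster server is farther
away, including Scenarios~1 and~2 of~\cite{MCBSA}. We have not decided
whether the peak rule holds for M/M/1 servers whose rate increases with
their distance. In such systems, Theorem~\ref{th:grid} still gives the
peak within a factor $1+\varepsilon$ on any load range bounded away from
saturation.

\end{document}
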